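# Local Differential Privacy for Bayesian Optimization with Private Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In personalized Bayesian optimization, the point that a user evaluates can be as sensitive as the reward. We consider reward functions in the Matérn-$\nu$ space on $[0,1]^d$, and require $\epsilon$-local differential privacy (LDP) for each user's available points, chosen point and reward. We determine the minimax regret up to logarithmic factors. For bounded rewards and $T^{-1/2}\le\epsilon\le1$, it is
$$T\,(T\epsilon^2)^{-\min\left\{\frac{\nu}{2\nu+d},\ \frac{2\nu+d}{4\nu+6d}\right\}}.$$
Hence, compared with hiding rewards alone, hiding contexts is free when $\nu\le d/2$ and costs a power of $T$ when $\nu>d/2$. We also find the optimal dependence on the number of available points and on the tails of the rewards. The lower bounds hold for i.i.d. contexts with a known law. The matching algorithm allows adaptively chosen contexts, runs in polynomial time, and receives one bit from each user.

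## 1 Introduction

We study the sequential maximization of an unknown function $f$ on $[0,1]^d$ from noisy evaluations. As is usual in Bayesian optimization (BO), $f$ lies in the reproducing kernel Hilbert space (RKHS) of a Matérn kernel with smoothness $\nu$. In personalized applications, each evaluation is made by a different user, and the points available to that user depend on a context [16]. For example, a point may encode a patient's record together with a dose.

Zhou and Tan [1] introduced LDP to BO. In their model the learner chooses the point and the user randomizes the reward. They obtain regret $\tilde O(\gamma_T\sqrt T/\epsilon)$, where $\gamma_T$ is the maximum information gain. For the Matérn kernel, $\gamma_T$ is of order $T^\rho$ [15], where
$$\rho=\frac{d}{2\nu+d}.$$
That model leaves the point, and thus the context, visible to the learner. When contexts are also protected, the best kernel bound we know is again $\tilde O(\gamma_T\sqrt T/\epsilon)$, due to Pavlovic, Salgia and Zhao [3]. It needs i.i.d. contexts, a sampler for their law and bounded eigenfunctions, and it gives only $(\epsilon,\delta)$-LDP. Moreover, $T^{1/2+\rho}$ is not sublinear when $\nu\le d/2$.

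In this paper we find the price of private contexts. For bounded rewards and fixed $\epsilon$, the optimal exponent of $T$ is
$$\frac12+\max\Big\{\frac\rho2,\ \frac{\rho}{1+2\rho}\Big\}.$$
For instance, with $\nu=5/2$ and $d=5$, the earlier bounds are linear in $T$, while the minimax regret is $\tilde\Theta(T^{3/4})$.

**Contributions.** (i) We prove lower bounds for all sequentially interactive LDP learners. They show that, for $\nu>d/2$, the usual rate $\sqrt{T\gamma_T}$ is unattainable with private contexts. This extends to every kernel whose eigenvalues decay at the same rate. (ii) We give one algorithm that matches these bounds up to logarithmic factors for every $\nu$, $d$, number of available points and moment order. It satisfies pure LDP even for heavy-tailed rewards. (iii) For $\nu\le d/2$, it follows that hidden adversarial contexts cost no more than a single public decision set. (iv) In the same range, we also determine the minimax regret when the domain is the product of a context cube and an action cube.

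### 1.1 Related Work

Without privacy, the minimax regret for the Matérn kernel is $\tilde\Theta(T^{(1+\rho)/2})$ [13, 14]. Besides [1, 3], private kernel bandits were studied by Dubey [4], whose approach is specific to very smooth kernels such as the squared exponential.

For linear functions with private contexts, Zheng et al. [2] obtained regret of order $T^{3/4}$, and $\sqrt T$ was reached in [5, 6, 7]. The last of these papers also gives dimension-free bounds, which do not use smoothness. Ma et al. [9] treat Lipschitz rewards with finitely many arms and i.i.d. contexts. Richard [8] settles the case of finitely many unrelated contexts. Tao et al. [10] treat heavy tails with finitely many arms. A different change of exponent occurs in private density estimation [11].

We use several earlier ideas. The testing step of our lower bound is that of [8], combined with the bumps of [13] and the rewards of [17]. The algorithm uses Auer's accuracy levels [18] and local polynomials [20, 24]. Its regression step is an online version of the weighting of Chen et al. [7]. Public randomness is used to reduce privacy noise in [8], and our count of missed explorations resembles the analysis of apple tasting [19]. The main new ingredient is a scale-dependent subsampling of the cubes about which users report.

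## 2 Problem Statement and Preliminaries

Let $\mathcal D=[0,1]^d$, and let $\mathfrak A$ be a known family of nonempty compact subsets of $\mathcal D$. As in [2], a context is identified with the set of points that it makes available. Round $t\in[T]$ has three steps.

1. The environment chooses a decision set $A_t\in\mathfrak A$ and a reward law for each point of $A_t$. These may depend on $f$ and on all earlier rounds.
2. Without seeing them, the learner sends user $t$ a policy and a mechanism. These may depend on earlier messages and on fresh randomness.
3. The user applies the policy to $A_t$, plays the resulting $x_t\in A_t$, and receives $y_t$. The learner sees only the output of the mechanism on $(A_t,x_t,y_t)$.

The regret is
$$R_T=\sum_{t=1}^T\Big(\max_{x\in A_t}f(x)-f(x_t)\Big).$$

**Definition 1 ($\epsilon$-LDP).** A mechanism $\mathcal M$ is $\epsilon$-LDP if $\mathbb P(\mathcal M(w)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(w')\in E)$ for all inputs $w,w'$ and all events $E$. A learner is $\epsilon$-LDP if every mechanism that it sends is $\epsilon$-LDP.

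We assume $0<\epsilon\le1$ throughout.

**Decision Sets.** For $2\le K\le\infty$, the family $\mathfrak A_K$ consists of all nonempty compact sets with at most $K$ points. Thus $K=\infty$ imposes no restriction. The product family $\mathfrak A_\times$ consists of the sets $\{z\}\times[0,1]^{d_2}$ with $z\in[0,1]^{d_1}$, where $d_1,d_2\ge1$ and $d_1+d_2=d$.

**Noise Assumptions.** The reward law at $x$ has mean $f(x)$ and satisfies $\mathbb E|y|^{1+\alpha}\le\sigma^{1+\alpha}$. Here $\alpha\in(0,\infty]$ and $\sigma\ge1$ are known, and $\alpha=\infty$ means $|y|\le\sigma$. Put
$$r=2+2/\alpha,\qquad n=T\epsilon^2/\sigma^{r},$$
and assume $n\ge1$. To an accuracy $\Delta\in(0,1]$ we associate the clipping level $M=\sigma(\sigma/\Delta)^{1/\alpha}\ge1$. Then
$$T\epsilon^2\Delta^2/M^2=n\Delta^r.\tag{1}$$

**Regularity Assumptions.** The kernel $k$ is Matérn with smoothness $\nu>0$ and $k(x,x)=1$. We assume $\|f\|_{\mathcal H}\le1$ in its RKHS $\mathcal H$, so $|f|\le1$. Up to equivalent norms, $\mathcal H$ is the restriction to $\mathcal D$ of the Sobolev space $H^s(\mathbb R^d)$, with $s=\nu+d/2$ [22, Ch. 10]. Constants $C$, and those implicit in $O,\Omega,\asymp$, depend only on the kernel and $d$.

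Let $\mathcal Q_j$ be the partition of $\mathcal D$ into $D_j=2^{jd}$ dyadic cubes of side $2^{-j}$. We call $j$ their *generation*. The next lemma is classical [20, 21], and Appendix B recalls its proof.

**Lemma 1.** There are $p=p(\nu,d)$ and polynomial maps $\phi_Q:Q\to\mathbb R^p$ with $\|\phi_Q\|\le1$ that have the following property. If $\|f\|_{\mathcal H}\le1$, there are vectors $\theta_Q$ with $\|\theta_Q\|\le C$ whose errors $\xi_Q=\sup_Q|f-\langle\theta_Q,\phi_Q\rangle|$ satisfy
$$\sum_{Q\in\mathcal Q_j}\xi_Q^2\le C\,2^{-2j\nu}\quad\text{for all }j\ge0.\tag{2}$$

It is essential below that (2) bounds the sum, and not only each term.

## 3 Lower Bounds

Define the rates
$$\Delta_K=\begin{cases}n^{-\frac1{r+4\rho}},&\nu\ge d/2,\\[1mm] \min\Big\{\big(K^{2\rho-1}/n\big)^{\frac1{r+4\rho}},\ n^{-\frac1{r+d/\nu}}\Big\},&\nu<d/2,\end{cases}$$
and
$$\Delta_\times=n^{-\frac1{r+\mu}},\qquad \mu=\max\Big\{\frac{d_2}{\nu},\ \frac{4d_1+2d_2}{2\nu+d_1}\Big\}.$$

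**Theorem 1.** For each family below there is a law on decision sets with the following property. When the $A_t$ are i.i.d. from this law, every $\epsilon$-LDP learner has an admissible $f$ and time-invariant reward laws for which

- $\mathbb E R_T=\Omega(T\Delta_K)$, if $\mathfrak A=\mathfrak A_K$;
- $\mathbb E R_T=\Omega(T\Delta_\times)$, if $\mathfrak A=\mathfrak A_\times$.

If $\nu\le d/2$ and $K=\infty$, the first bound holds with a single fixed decision set.

The first bound is not special to the Matérn kernel.

**Theorem 2.** Let $k$ be a continuous kernel on a compact metric space, and let $\rho\in(0,1)$. Suppose that its eigenvalues under some probability measure satisfy $\lambda_i=\Omega(i^{-1/\rho})$. Then the first bound of Theorem 1 holds for $k$, with $d/\nu$ read as $2\rho/(1-\rho)$.

**Remark 1.** Take bounded rewards and fixed $\epsilon$. If i.i.d. decision sets are public, randomized response on the rewards followed by [14] gives regret $\tilde O(T^{(1+\rho)/2})$. For $\rho<1/2$, our lower bound has the strictly larger exponent $\frac12+\frac{\rho}{1+2\rho}$, already with $K=2$.

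*Proof Sketch of Theorems 1 and 2.* Use $m$ equally likely decision sets, each with $H$ options in separate cubes of side $h$. In each set, hide a bump of height $\Delta$ at one option. The available space requires $mH\le h^{-d}$, and the RKHS norm requires $m\Delta^2\lesssim h^{2\nu}$.

A given set occurs with probability $1/m$, and LDP squares this probability in the information bound. So the bumps cannot be found unless $n\Delta^r\gtrsim m^2H$. We then maximize $m^2H$. For $K=\infty$, the best choice is $H=2$ when $\nu>d/2$, and $m=1$ when $\nu<d/2$. For general kernels, interpolation replaces the bumps. Appendix A gives the details. ∎

## 4 Algorithms and Upper Bounds

The learner does not know in which cube a user played. Therefore every cube about which it asks receives privacy noise, whether or not that cube was visited. Asking about all cubes in every round is too noisy at fine scales. Asking about only a few misses most visits. Our algorithm balances these two losses separately at each scale.

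### 4.1 One-Bit Mechanism

We use a Gaussian form of the halfspace mechanism of [12].

> **Curator 1.** The input is a vector $v$ with $\|v\|\le2$.
>
> 1. The learner supplies a fresh standard Gaussian vector $g$ of the same dimension.
> 2. The user returns $\chi\in\{\pm1\}$, where $\mathbb P(\chi=1)=\frac12+\frac14\tanh(\epsilon/2)\,\|v\|\operatorname{sgn}\langle g,v\rangle$.
> 3. The learner sets $\hat v=\sqrt{2\pi}\coth(\epsilon/2)\,\chi g$.

**Lemma 2.** For every $g$, Curator 1 is $\epsilon$-LDP. Moreover $\mathbb E\hat v=v$, and for every fixed $a$, the variable $\langle a,\hat v-v\rangle$ is $O(\|a\|/\epsilon)$-sub-Gaussian. The constant does not depend on the dimension.

*Proof.* See Appendix B. ∎

### 4.2 Private Regression in One Cube

Within a cube we must fit a polynomial at adversarially chosen points. Adding noise to $\sum\phi\phi^\top$ would drown the directions in which the features are small. We instead multiply each feature by a unit vector computed from the current state.

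The state is a matrix $Z\in\mathbb R^{p\times p}$, not necessarily symmetric, and a vector $Y\in\mathbb R^p$. Initially $Z_0=2\beta I$ and $Y_0=0$. Step $i$ has a feature $\phi_i$ with $\|\phi_i\|\le1$ and a response $\hat y_i\in[-1,1]$. The update is
$$u_i=\frac{Z_{i-1}^{-\top}\phi_i}{\|Z_{i-1}^{-\top}\phi_i\|},\qquad Z_i=Z_{i-1}+u_i\phi_i^\top+E_i,\qquad Y_i=Y_{i-1}+u_i\hat y_i+\eta_i,\tag{3}$$
with $u_i=0$ when $\phi_i=0$. The pair $(u_i\phi_i^\top,u_i\hat y_i)$ is one block of the input to Curator 1, and $(E_i,\eta_i)$ is the corresponding block of $\hat v-v$.

**Lemma 3.** Fix $N\ge1$, $\delta\in(0,1)$, $\theta\in\mathbb R^p$ and $\xi\ge0$. Let $\beta\ge C\epsilon^{-1}\sqrt{N\ln(2N/\delta)}$ for a large enough $C=C(p)$. Run (3) for $N$ steps with adaptively chosen features. Suppose that, whenever $\phi_i\ne0$, the mean of $\hat y_i$ given the past and $\phi_i$ is within $\xi$ of $\langle\theta,\phi_i\rangle$. Let $N^+$ be the number of steps with $\phi_i\ne0$. Then, with probability at least $1-\delta$,
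$$\sum_{i=1}^N\|Z_{i-1}^{-\top}\phi_i\|\le C\ln(2N),\tag{4}$$
and, for all $0\le i\le N$ and $\phi\in\mathbb R^p$,
$$|\langle\phi,Z_i^{-1}Y_i-\theta\rangle|\le\|Z_i^{-\top}\phi\|\,\big(3\beta(1+\|\theta\|)+\xi N^+\big).\tag{5}$$

*Proof.* See Appendix C. ∎

Unlike the usual elliptical potential bound, (4) controls the norms themselves rather than their squares.

### 4.3 Multiscale Subsampled Elimination (MuSE) Algorithm and Regret

Fix a target accuracy $\Delta\in(0,1]$, and let $\iota=\ln(eT)$. Let $J$ and $L$ be the largest integers with $2^{-J\nu}\ge\Delta$ and $2^{-L}\ge\Delta$. Put
$$w_\ell=2^{-\ell},\qquad m_j=2^{-2j\nu}/\Delta^2.$$
By (2), only $O(m_j)$ cubes of generation $j$ have approximation error above $\Delta$.

A *cell* is a pair $c=(\ell,Q)$ of a level $\ell\in\{0,\dots,L\}$ and a cube $Q\in\mathcal Q_j$ with $0\le j\le J$. Each cell runs its own copy $(Z_c,Y_c)$ of (3), with parameters
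$$\tau_c=\min\Big\{T,\ \Big(\frac{Mm_j}{\epsilon w_\ell}\Big)^2\Big\},\qquad \beta_c=\frac{C_1\iota\sqrt{\tau_c}}{\epsilon}.$$
We also set $\Lambda=C_2\iota$. The constants $C_1$ and $C_2$ are sufficiently large.

The *prediction* of $c$ at $x\in Q$ is $M\langle\phi_Q(x),Z_c^{-1}Y_c\rangle$. We say that $c$ *resolves* $x$ if
$$M\beta_c\|Z_c^{-\top}\phi_Q(x)\|\le w_\ell.$$

To define the level-$\ell$ estimate $\hat f_\ell(x)$, scan the level-$\ell$ cells containing $x$, from generation $0$ to generation $J$.

- If all of them resolve $x$, then $\hat f_\ell(x)$ is the prediction of the last one.
- Otherwise, $x$ *requests* the first cell that does not resolve it. Then $\hat f_\ell(x)$ is the prediction of the preceding cell, or $0$ if there is none.

> **Algorithm 1 (LDP-MuSE).** In each round $t$:
>
> 1. The learner *opens* each cell $c$ independently with probability $q_c=\tau_c/T$. It sends the list of open cells and all current states.
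> 2. The user sets $S_0=A_t$. For $\ell=0,\dots,L$, the user lets $U_\ell$ be the set of level-$\ell$ cells requested by points of $S_\ell$, and sets
> $$S_{\ell+1}=\Big\{x\in S_\ell:\ \hat f_\ell(x)\ge\max_{S_\ell}\hat f_\ell-2\Lambda w_\ell\Big\}.$$
> 3. Let $\ell_t$ be the first level for which $U_{\ell_t}$ contains an open cell. The user *selects* one such cell $c_t=(\ell_t,Q)$, and plays a point $x_t\in S_{\ell_t}$ that requests it. If there is no such level, then $\ell_t=L+1$, no cell is selected, and the user plays any $x_t\in S_{L+1}$. Ties are broken by a fixed rule.
> 4. The user forms a vector $v$ with one block per open cell. The block of the selected cell is $(u\phi^\top,u\hat y)$. Here $\phi=\phi_Q(x_t)$, $u$ is computed from $Z_{c_t}$ as in (3), and $\hat y$ is $y_t/M$ clipped to $[-1,1]$. All other blocks are zero.
> 5. The user applies Curator 1 to $v$. The learner adds each block of $\hat v$ to the state of the corresponding open cell.

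If $A_t$ is infinite, the user first replaces it by a finite subset that is a $1/T$-net in the metric $\|k(x,\cdot)-k(x',\cdot)\|_{\mathcal H}$. This adds at most $1$ to the total regret, so we treat $A_t$ as finite.

**Theorem 3.** LDP-MuSE is $\epsilon$-LDP. Suppose that every set in $\mathfrak A$ meets at most $K_j$ cubes of generation $j$, and that
$$n\Delta^r\ \ge\ \max_{0\le j\le J}\min\{D_j^2,\ D_jm_j,\ K_jm_j^2\}.\tag{6}$$
Then, for every admissible $f$ and every adaptive environment,
$$\mathbb E R_T=O\big(T\Delta\ln^5(eT)\big).$$

**Remark 2.** Condition (6) implies $\Delta\ge T^{-1/2}$. Hence, for fixed $\nu$ and $d$, the number of cells is polynomial in $T$, and each round takes time polynomial in $T$ and $|A_t|$. The algorithm never estimates the distribution of the contexts.

*Proof Sketch of Theorem 3.* By (4), a cell is selected only $\tilde O(M\sqrt{\tau_c}/(\epsilon w_\ell))$ times. Apart from approximation errors, each selection costs $\tilde O(w_\ell)$. Condition (6) makes the total of these costs $\tilde O(T\Delta)$.

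A requested cell may be closed. The user may then eliminate points using the polynomial of the parent cube, and pay that cube's approximation error. However, each such miss would have been a selection if one coin had fallen differently. So a cell of generation $j$ is missed only $\tilde O(T/m_j)$ times in expectation, whatever the adversary does. By (2), the squared errors paid in this way sum to $\tilde O(T\Delta^2)$, and Cauchy–Schwarz completes the bound. Appendix D gives the full proof. ∎

Evaluating (6) and applying Theorem 1 gives our main result.

**Corollary 1.** Up to a factor $O(\ln^5(eT))$, the minimax expected regret of $\epsilon$-LDP learners is

- $T\Delta_K$ for $\mathfrak A_K$, for all $\nu>0$, $d\ge1$ and $2\le K\le\infty$;
- $T\Delta_\times$ for $\mathfrak A_\times$, whenever $\nu\le d/2$.

This holds for every $\alpha\in(0,\infty]$. The rates are the same for i.i.d. decision sets with a known law and for adaptively chosen ones.

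**Remark 3.** When $\nu\ge d/2$, two available points per user are as hard as arbitrarily many. When $\nu\le d/2$, arbitrary hidden decision sets are no harder than one public set. In the product family, if $d_2\ge4\nu$, the exponent does not depend on the context dimension $d_1$.

## 5 Conclusion

We determined, up to logarithmic factors, the minimax regret of Matérn BO when contexts, actions and rewards are all locally private. The cost of hiding contexts changes at $\nu=d/2$. Our bounds do not match for the product family with $\nu>d/2$, where the regret lies between $\Omega(T\Delta_\times)$ and $\tilde O(T\Delta_\infty)$. The logarithmic factors and the range $\epsilon>1$ also remain open.

## Appendix A. Proofs of Theorems 1 and 2

### A.1 A testing lemma

We use Theorem 1 of [12]. If two input laws are at total variation distance $\mathrm{TV}$, then their outputs under an $\epsilon$-LDP mechanism have KL divergence at most $4(e^\epsilon-1)^2\mathrm{TV}^2$. For $\epsilon\le1$, this is at most $12\epsilon^2\mathrm{TV}^2$.

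**Lemma 4.** Let $\Delta\in(0,1]$, $C_0\ge1$ and $H\ge2$, and let $A^1,\dots,A^m\in\mathfrak A$ be disjoint. For each $i$, let $g_{i,1},\dots,g_{i,H}:A^i\to[0,1]$ have disjoint supports and maximum $1$. Suppose that:

(a) for every $\mathbf b\in[H]^m$, some $F_{\mathbf b}$ with $\|F_{\mathbf b}\|_{\mathcal H}\le C_0/\Delta$ equals $g_{i,b_i}$ on $A^i$ for all $i$;

(b) $n\Delta^r\le C_0m^2H$.

If the decision sets are i.i.d. uniform on $A^1,\dots,A^m$, then every $\epsilon$-LDP learner has $\mathbb ER_T\ge T\Delta/(40C_0)$ on some admissible instance.

*Proof.* Put $\kappa=1/(10C_0)$ and $f_{\mathbf b}=\kappa\Delta F_{\mathbf b}$, so that $\|f_{\mathbf b}\|_{\mathcal H}\le1$. At an available point $x$, let the reward be $M$ with probability $f_{\mathbf b}(x)/M$, and $0$ otherwise. For finite $\alpha$, we have $\mathbb E|y|^{1+\alpha}\le M^\alpha\Delta=\sigma^{1+\alpha}$. For $\alpha=\infty$, we have $|y|\le M=\sigma$. So the instance is admissible.

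Let $P_{\mathbf b}$ be the law of the learner's transcript, including its own randomness. Let $P_{\mathbf b}^{-i}$ be this law when all rewards on $A^i$ are replaced by zero. It does not depend on $b_i$.

Let $\pi_t(i,b)$ be the mean of $g_{i,b}(x)$ when $x$ is produced by the round-$t$ policy on $A^i$. Put $\bar\pi(i,b)=T^{-1}\sum_t\pi_t(i,b)$. This is a function of the transcript, and $\sum_b\bar\pi(i,b)\le1$.

Given the transcript up to the round-$t$ query, the two laws of $(A_t,x_t,y_t)$ are at total variation distance $\kappa\Delta\pi_t(i,b_i)/(Mm)$. The chain rule, the inequality $\pi_t^2\le\pi_t$ and (1) give
$$\mathrm{KL}(P_{\mathbf b}^{-i}\,\|\,P_{\mathbf b})\le\frac{12\kappa^2n\Delta^r}{m^2}\,\mathbb E_{\mathbf b}^{-i}\bar\pi(i,b_i).$$
By (b), the average of the right side over $b_i\in[H]$ is at most $12\kappa^2C_0\le1/8$. By Pinsker's and Jensen's inequalities, the average of $\mathbb E_{\mathbf b}\bar\pi(i,b_i)$ over $b_i$ is therefore at most $1/H+1/4\le3/4$. Finally,
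$$\mathbb E_{\mathbf b}R_T=\frac{\kappa T\Delta}{m}\sum_{i=1}^m\big(1-\mathbb E_{\mathbf b}\bar\pi(i,b_i)\big).$$
Its average over $\mathbf b$ is at least $\kappa T\Delta/4$. ∎

### A.2 Proof of Theorem 1

Fix a smooth $g$ supported inside $(-\frac12,\frac12)^d$, with $0\le g\le g(0)=1$. Divide $\mathcal D$ into cubes of side $h$, where $1/h$ is an integer. The bump of the cube with center $x_0$ is $g((x-x_0)/h)$.

Let $F$ be a sum of $m$ distinct bumps. Their supports are disjoint, so $\|F\|_{H^a}^2\le Cmh^{d-2a}$ for $a=0$ and $a=\lceil s\rceil$. Hölder's inequality in the Fourier domain gives the same bound for $a=s$. Hence
$$\|F\|_{\mathcal H}^2\le Cmh^{-2\nu}.\tag{7}$$

**The family $\mathfrak A_K$.** Note that $d/\nu=2\rho/(1-\rho)$. Direct substitution shows that $\Delta=\Delta_K$ solves
$$n\Delta^r=\Delta^{-4\rho}\,\bar K^{\max\{2\rho-1,\,0\}},\qquad\text{where }\bar K=\min\{K,\Delta^{-d/\nu}\}.\tag{8}$$
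Let $U=\bar K$ if $\rho\ge1/2$, and $U=1$ otherwise. Choose
$$H=\max\{2,\lfloor U\rfloor\},\qquad m=\lceil\Delta^{-2\rho}U^{\rho-1}\rceil,\qquad 1/h=\lceil(mH)^{1/d}\rceil.$$
Then $H\le K$ and $H\asymp U$. Since $U\le\Delta^{-d/\nu}$, we have $\Delta^{-2\rho}U^{\rho-1}\ge1$, so rounding changes $m$ by at most a factor of two. Thus
$$m(mH)^{(1-\rho)/\rho}\asymp\Delta^{-2},\qquad m^2H\asymp\Delta^{-4\rho}U^{2\rho-1}=n\Delta^r.\tag{9}$$

Take $m$ disjoint groups of $H$ cubes. Let $A^i$ consist of the centers in group $i$, and let the $g_{i,b}$ be the corresponding bumps. Since $2\nu/d=(1-\rho)/\rho$, equations (7) and (9) verify both hypotheses of Lemma 4. If $\rho\ge1/2$ and $K=\infty$, then $m=1$, so the decision set is fixed.

**The family $\mathfrak A_\times$.** Let $\Delta=\Delta_\times$. Take $A^i=\{z_i\}\times[0,1]^{d_2}$, where $z_1,\dots,z_m$ are distinct centers of the grid in the first $d_1$ coordinates. Each $A^i$ passes through the centers of $H=h^{-d_2}$ cubes, whose bumps serve as the $g_{i,b}$.

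- If $\mu=d_2/\nu$, choose $1/h=\lceil2\Delta^{-1/\nu}\rceil$ and $m=1$.
- Otherwise, choose $1/h=\lceil2\Delta^{-2/(2\nu+d_1)}\rceil$ and $m=h^{-d_1}$.

In both cases $H\ge2$, $mh^{-2\nu}\asymp\Delta^{-2}$ and $m^2H\asymp\Delta^{-\mu}=n\Delta^r$. So Lemma 4 applies. ∎

### A.3 Proof of Theorem 2

We use the following case of restricted invertibility [23, Theorem 2]. If $a_1,\dots,a_N\in\mathbb R^{4D}$ satisfy $\sum_ia_ia_i^\top=I$, then some $D$ of them have Gram matrix $\succeq(D/N)I$.

Choose $m$ and $H$ as for $\mathfrak A_K$ above, and put $D=mH$. Let $\psi(x)\in\mathbb R^{4D}$ list the first $4D$ orthonormal eigenfunctions. By the law of large numbers, there are points $x_1,\dots,x_N$ with
$$\Sigma:=\sum_i\psi(x_i)\psi(x_i)^\top\succeq(N/2)I.$$
Apply restricted invertibility to $a_i=\Sigma^{-1/2}\psi(x_i)$. It gives $D$ points at which the vectors $\psi(x_i)$ have Gram matrix $\succeq(D/2)I$. By Mercer's expansion, the kernel matrix $G$ of these points satisfies
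$$G\succeq\tfrac12D\lambda_{4D}I\succeq\Omega\big(D^{-(1-\rho)/\rho}\big)I.$$

Split the points into $m$ sets of size $H$, and let the $g_{i,b}$ be the indicators of single points. A vector $v$ of values with $m$ ones and all other entries zero has an interpolant of squared norm $v^\top G^{-1}v$. This is $O(mD^{(1-\rho)/\rho})$, which is $O(\Delta^{-2})$ by (9). So Lemma 4 applies. ∎

## Appendix B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Extend $f$ to $\mathbb R^d$ with $\|f\|_{H^s}\le C$. Let $|f|_{s,Q}$ be the top-order Sobolev seminorm on $Q$, in its Slobodeckij form if $s$ is not an integer. Its square is the integral of a nonnegative function over $Q$ or over $Q\times Q$. Therefore $\sum_{Q\in\mathcal Q_j}|f|_{s,Q}^2\le C$.

On the unit cube, the Bramble–Hilbert lemma, including its fractional form [21], gives a polynomial $P$ of degree less than $s$ with $\|f-P\|_{H^s}\le C|f|_s$. Since $s>d/2$, the $H^s$ norm dominates the supremum norm. Rescaling to $Q\in\mathcal Q_j$ gives a polynomial $P_Q$ with
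$$\sup_Q|f-P_Q|\le C2^{-j(s-d/2)}|f|_{s,Q}.$$
Squaring and summing proves (2).

Let $\phi_Q$ list the $p$ monomials of degree less than $s$ in the rescaled coordinates of $Q$, divided by $\sqrt p$. We have $\sup_Q|P_Q|\le C$. By equivalence of norms in dimension $p$, the coefficient vector $\theta_Q$ of $P_Q$ has norm at most $C$. ∎

*Proof of Lemma 2.* For every $g$ and $v$, each value of $\chi$ has probability between $1/(1+e^\epsilon)$ and $e^\epsilon/(1+e^\epsilon)$. This proves privacy. Unbiasedness follows from $\|v\|\,\mathbb E[g\operatorname{sgn}\langle g,v\rangle]=\sqrt{2/\pi}\,v$. Finally, $|\langle a,\hat v\rangle|\le(C/\epsilon)|\langle a,g\rangle|$, and centering changes a sub-Gaussian norm by at most a constant factor. ∎

## Appendix C. Proof of Lemma 3

Up to sign, $W_i:=Z_i-Z_{i-1}$ is a fresh Gaussian matrix whose entries have standard deviation $O(1/\epsilon)$. So every $Z_i$ is almost surely invertible. Also, for large $C$, with probability at least $1-\delta/2$,
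$$\|W_i\|_F\le\frac{\beta}{2\sqrt N},\quad\text{and hence}\quad\|Z_i\|\le3\beta\sqrt N,\quad\text{for all }i\le N.\tag{10}$$

Let $\mathcal N$ be a $1/(6\sqrt N)$-net of the unit sphere, of size at most $(1+12\sqrt N)^p$. Write $e_i(a)=Z_{i-1}a/\|Z_{i-1}a\|$, and let $\bar y_i$ be the conditional mean of $\hat y_i$. Consider the martingales with the following increments:

1. $\langle e_i(a),E_ia\rangle$, for each $a\in\mathcal N$;
2. $\beta\operatorname{tr}(Z_{i-1}^{-1}E_i)\,\mathbf 1\{\|Z_{i-1}^{-1}\|\le1/\beta\}$;
3. each coordinate of $(E_i\theta-\eta_i)/(1+\|\theta\|)$, and each coordinate of $u_i(\bar y_i-\hat y_i)$.

By Lemma 2 and $\epsilon\le1$, all these increments are conditionally $O(1/\epsilon)$-sub-Gaussian. Apply the maximal Azuma inequality and a union bound. For large $C$, with probability at least $1-\delta/2$, all these martingales stay within $\beta/(2p)$ of zero up to time $N$. We assume this event and (10).

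**Step 1: $Z_i$ has no small singular value.** For $\phi_i\neq 0$, the choice of $u_i$ gives
$$\langle e_i(a),u_i\rangle\langle\phi_i,a\rangle=\frac{\langle\phi_i,a\rangle^2}{\|Z_{i-1}a\|\,\|Z_{i-1}^{-\top}\phi_i\|}\ge0.$$
For $\phi_i=0$ the left side is zero. Therefore
$$\|Z_ia\|\ge\langle e_i(a),Z_ia\rangle\ge\|Z_{i-1}a\|+\langle e_i(a),E_ia\rangle.$$
Summing over the steps gives $\|Z_ia\|\ge3\beta/2$ for all $a\in\mathcal N$. By (10), passing from the net to an arbitrary unit vector loses at most $\beta/2$. Hence $\|Z_i^{-1}\|\le1/\beta$ for all $i\le N$.

**Step 2: proof of (4).** Put $B_i=Z_{i-1}^{-1}W_i$. By Step 1 and (10), $\|B_i\|_F\le1/(2\sqrt N)$. For $j\ge2$ we have $|\operatorname{tr}B_i^j|\le\|B_i\|_F^j$. The power series of the logarithm therefore gives
$$\ln\det(I+B_i)\ge\operatorname{tr}B_i-\|B_i\|_F^2.$$
Moreover,
$$\operatorname{tr}B_i=\|Z_{i-1}^{-\top}\phi_i\|+\operatorname{tr}(Z_{i-1}^{-1}E_i).$$
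Sum over $i$, and use $Z_i=Z_{i-1}(I+B_i)$, the second martingale and (10). We obtain
$$\sum_{i=1}^N\|Z_{i-1}^{-\top}\phi_i\|\le\ln\frac{\det Z_N}{\det Z_0}+\frac14+\frac1{2p}\le p\ln\frac{3\sqrt N}2+1.$$

**Step 3: proof of (5).** By (3),
$$Z_i\theta-Y_i=2\beta\theta+\sum_{j\le i}u_j\big(\langle\theta,\phi_j\rangle-\bar y_j\big)+\sum_{j\le i}u_j(\bar y_j-\hat y_j)+\sum_{j\le i}(E_j\theta-\eta_j).$$
The three sums have norms at most $\xi N^+$, $\beta/2$ and $(1+\|\theta\|)\beta/2$, respectively. Now (5) follows by applying Cauchy–Schwarz to
$$\langle\phi,Z_i^{-1}Y_i-\theta\rangle=\langle Z_i^{-\top}\phi,\,Y_i-Z_i\theta\rangle.\qquad∎$$

## Appendix D. Proofs of Theorem 3 and Corollary 1

Whatever the user's data, $v$ has at most one nonzero block, and $\|v\|\le\sqrt2$. Privacy thus follows from Lemma 2.

The term $j=0$ in (6) gives $n\Delta^r\ge1$, so $\Delta\ge T^{-1/2}$. Hence $J,L=O(\iota)$, and the logarithm of the number of cells is $O(\iota)$. Also, $m_j\ge1$ and $\tau_c\ge1$ for every cell.

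### D.1 Accuracy of the cells

Fix a cell $c=(\ell,Q)$, and let $1/\delta$ be $2T$ times the number of cells. The number of rounds in which $c$ is open is binomial with mean $\tau_c$. By Chernoff's bound, it is at most $N=\lceil C\iota\tau_c\rceil$ with probability at least $1-\delta$.

In those rounds the state of $c$ follows (3), with $\phi_i=0$ unless $c$ is selected. Neither the action nor the reward depends on the current Gaussian vector, so we may regard that vector as drawn last. If fewer than $N$ such rounds occur, append steps with $\phi_i=0$.

Clipping the reward at $M$ changes its mean by at most $\sigma^{1+\alpha}M^{-\alpha}=\Delta$, and by zero if $\alpha=\infty$. So, for large $C_1$, Lemma 3 applies with
$$\theta=\theta_Q/M,\qquad\xi=(\xi_Q+\Delta)/M.$$
Let $\mathcal E$ be the event that the bound on openings, (4) and (5) hold for all cells. Then $\mathbb P(\mathcal E)\ge1-1/T$.

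A cell is selected only at a point that it does not resolve. Each selection therefore contributes more than $w_\ell/(M\beta_c)$ to the sum in (4). On $\mathcal E$, the number $N_c^+$ of selections of $c$ is thus at most $C\iota M\beta_c/w_\ell$. Since $N_c^+\le T$ always,
$$\mathbb EN_c^+\le\frac{C\iota^2M\sqrt{\tau_c}}{\epsilon w_\ell}.\tag{11}$$

On $\mathcal E$, whenever $c$ resolves $x$, inequality (5) shows that its prediction differs from $f(x)$ by at most
$$\xi_Q+\frac{w_\ell}{\beta_c}\Big(C\beta_c+\frac{\xi_Q+\Delta}{M}\,N_c^+\Big)\le C\iota\,(w_\ell+\xi_Q).\tag{12}$$

### D.2 Regret in one round

For a cell $c=(\ell,Q)$, let $\zeta_c=\xi_{Q'}$, where $Q'$ is the parent cube of $Q$. If $Q=\mathcal D$, let $\zeta_c=1$. By (2), for each $\ell$ and $j$,
$$\sum_{Q\in\mathcal Q_j}\zeta_{(\ell,Q)}^2\le C2^{-2j\nu}=Cm_j\Delta^2.\tag{13}$$

In round $t$, let $\zeta_{t,\ell}=\max_{c\in U_\ell}\zeta_c$, with value $0$ if $U_\ell$ is empty. On $\mathcal E$, for large $C_2$,
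$$|\hat f_\ell(x)-f(x)|\le\Lambda(w_\ell+\zeta_{t,\ell})\quad\text{for all }x\in S_\ell.\tag{14}$$
To see this, suppose first that $x$ requests a cell. Then apply (12) to the preceding cell, or use $|f|\le1$ if there is none. If $x$ requests no cell, apply (12) at generation $J$, where $\xi_Q\le C2^{-J\nu}\le C\Delta\le Cw_\ell$.

Let $f_\ell^*=\max_{S_\ell}f$. A maximizer of $\hat f_\ell$ always belongs to $S_{\ell+1}$. If a maximizer of $f$ on $S_\ell$ is eliminated, then its estimate is more than $2\Lambda w_\ell$ below the largest estimate. Whether or not it is eliminated, (14) gives
$$f_{\ell+1}^*\ge f_\ell^*-2\Lambda\zeta_{t,\ell}.$$
By (14) again, every $x\in S_{\ell+1}$ satisfies
$$f(x)\ge f_\ell^*-4\Lambda w_\ell-2\Lambda\zeta_{t,\ell}.$$
Since $x_t\in S_{\ell_t}$, these two bounds yield
$$\max_{A_t}f-f(x_t)\le8\Lambda w_{\ell_t}+2\Lambda\sum_{\ell<\ell_t}\zeta_{t,\ell}.\tag{15}$$
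For $\ell_t=0$, (15) holds simply because $|f|\le1$. We now sum its two terms over the rounds.

### D.3 The cost of missed cells

Say that $c=(\ell,Q)$ is *missed* in round $t$ if $c\in U_\ell$ and $\ell_t>\ell$. Condition on the past and on $A_t$. Then $U_0,\dots,U_L$ are determined, and the cells are still opened independently.

Suppose $c\in U_\ell$, and let $V=U_0\cup\dots\cup U_\ell$. The cell $c$ is missed exactly when all cells of $V$ are closed. It is selected whenever it is the only open cell of $V$. Hence, conditionally,
$$\mathbb P(c\text{ is selected})\ge q_c\prod_{c'\in V\setminus\{c\}}(1-q_{c'})\ge q_c\,\mathbb P(c\text{ is missed}).$$

If $q_c=1$, then $c$ is never missed. Otherwise $\sqrt{\tau_c}=Mm_j/(\epsilon w_\ell)$, where $j$ is the generation of $Q$. Summing over $t$ and using (11),
$$\mathbb E[\text{number of rounds in which }c\text{ is missed}]\le\frac{T\,\mathbb EN_c^+}{\tau_c}\le\frac{C\iota^2T}{m_j}.$$

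When $\ell<\ell_t$, every cell of $U_\ell$ is missed. Combining the last bound with (13) gives, for each $\ell$,
$$\mathbb E\sum_t\zeta_{t,\ell}^2\,\mathbf 1\{\ell<\ell_t\}\le\sum_{j=0}^JCm_j\Delta^2\cdot\frac{C\iota^2T}{m_j}\le C\iota^3T\Delta^2.$$
By Cauchy–Schwarz and a sum over the levels,
$$\mathbb E\sum_t\sum_{\ell<\ell_t}\zeta_{t,\ell}\le C\iota^{5/2}T\Delta.\tag{16}$$

### D.4 The cost of selected cells

Let $X_{\ell,j}$ be the number of rounds in which the selected cell has level $\ell$ and generation $j$. All such cells have the same parameter $\tau=\tau_c$. We bound $\mathbb EX_{\ell,j}$ in two ways.

- By (11), $\mathbb EX_{\ell,j}\le C\iota^2D_jM\sqrt\tau/(\epsilon w_\ell)$.
- At most $K_j$ of these cells meet $A_t$, and each is open with conditional probability $\tau/T$. So $\mathbb EX_{\ell,j}\le K_j\tau$.

Insert the definition of $\tau$, and use $w_\ell\ge\Delta$ and (1):
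$$\begin{aligned}w_\ell\,\mathbb EX_{\ell,j}&\le C\iota^2\min\Big\{\frac{D_jM\sqrt T}{\epsilon},\ \frac{D_jm_jM^2}{\epsilon^2\Delta},\ \frac{K_jm_j^2M^2}{\epsilon^2\Delta}\Big\}\\&=C\iota^2\,T\Delta\,\min\Big\{\frac{D_j}{\sqrt{n\Delta^r}},\ \frac{D_jm_j}{n\Delta^r},\ \frac{K_jm_j^2}{n\Delta^r}\Big\}.\end{aligned}$$
By (6), the last minimum is at most $1$. In rounds with no selected cell, $w_{\ell_t}=w_{L+1}<\Delta$. Summing over $\ell$ and $j$ gives
$$\mathbb E\sum_tw_{\ell_t}\le C\iota^4T\Delta.\tag{17}$$

The complement of $\mathcal E$ contributes at most $2$ to the expected regret, and $T\Delta\ge1$. Combining (15), (16) and (17) gives $\mathbb ER_T\le C\iota^5T\Delta$. This proves Theorem 3. ∎

### D.5 Proof of Corollary 1

By Theorems 1 and 3, it suffices to verify (6).

**The family $\mathfrak A_K$.** Take $\Delta=\Delta_K$ and $K_j=K$. Fix $j\le J$, and put $x=D_j/m_j$. The identity $D_j^{1-\rho}m_j^\rho=\Delta^{-2\rho}$ gives $D_jm_j=\Delta^{-4\rho}x^{2\rho-1}$. Therefore
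$$\min\{D_j^2,D_jm_j,Km_j^2\}=\Delta^{-4\rho}\cdot x^{2\rho-1}\min\{x,1,K/x\}.$$
If $\rho\le1/2$, the factor after $\Delta^{-4\rho}$ is at most $1$. If $\rho>1/2$, it is at most $\min\{x,K\}^{2\rho-1}$. This is at most $\bar K^{2\rho-1}$, because $x\le D_j\le\Delta^{-d/\nu}$. In both cases, (6) follows from (8).

**The family $\mathfrak A_\times$ with $\nu\le d/2$.** Take $\Delta=\Delta_\times$, so that $n\Delta^r=\Delta^{-\mu}$. Write $h=2^{-j}\ge\Delta^{1/\nu}$, so that $K_j=h^{-d_2}$. Let $h_*=\Delta^{2/(2\nu+d_1)}$.

If $h\ge h_*$, then, since $2\nu\le d$,
$$D_jm_j=h^{2\nu-d}\Delta^{-2}\le h_*^{2\nu-d}\Delta^{-2}=\Delta^{-\frac{4d_1+2d_2}{2\nu+d_1}}\le\Delta^{-\mu}.$$

If $\Delta^{1/\nu}\le h\le h_*$, then $K_jm_j^2=h^{4\nu-d_2}\Delta^{-4}$ is monotone in $h$. Its values at the two endpoints are $\Delta^{-d_2/\nu}$ and $\Delta^{-(4d_1+2d_2)/(2\nu+d_1)}$. Both are at most $\Delta^{-\mu}$, so (6) holds. ∎
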